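# Degeneracy Analysis of Kernel Mean Matching: The Gaussian-kernel Weights Do Not Converge to the Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel mean matching (KMM) reweights a training sample so that it resembles a test sample, and its weights are commonly read as estimates of the density ratio. We decide whether they converge to the ratio for the original form of the method: Gaussian kernel, weights in $[0,B]$, and no penalty. They do not, unless the ratio takes only the values $0$ and $B$. For bounded densities with bounded support in any dimension, all but a vanishing fraction of the weights are exactly $0$ or $B$, and the effective sample size is asymptotically $n/B$. For densities bounded above and below on a $d$-dimensional cube, the effective sample size has the exact order $n/B+\sqrt n$ for all admissible $B\le\infty$. Without the upper bound, weighted averages therefore converge only at the rate $n^{-1/4}$. We also determine how much regularization removes the degeneracy: for a ridge parameter $\lambda$, the transition occurs when $\log(1/\lambda)$ is of order $n^{1/(2d)}\log n$.

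## 1 Introduction

Reweighting one sample to imitate another is a basic step in learning under covariate shift (Shimodaira, 2000), in correcting sample selection bias (Cortes et al., 2008), and in causal inference (Kallus, 2020). The ideal weight is the ratio of the two densities.

*Kernel mean matching* (KMM) obtains weights without estimating either density (Huang et al., 2007; Gretton et al., 2009). It minimizes the distance between the two sample means in a reproducing kernel Hilbert space (RKHS), over weights between $0$ and $B$. The density ratio solves the population version of this problem, and KMM is accordingly treated as a standard density ratio estimator (Sugiyama et al., 2012).

The existing guarantees do not justify this reading. They bound the error of weighted averages (Yu and Szepesvári, 2012), involve the inverse of the smallest eigenvalue of the Gram matrix (Cortes et al., 2008), or add a ridge penalty (Hirshberg et al., 2019). To our knowledge, it has remained undecided whether the weights of the original method converge to the ratio, and how much of the sample they effectively use.

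We answer these questions for the Gaussian kernel.

1. The weights are asymptotically two-valued, with the same limit distribution as the weights of rejection sampling (Theorem 1). With the value $B=1000$ used by Huang et al. (2007), the fraction of discarded points tends to $99.9\%$, even if there is no shift at all.
2. On a cube, the effective sample size has the order $n/B+\sqrt n$. A ridge penalty $\lambda\to0$ makes the weights consistent if $\log(1/\lambda)\ll n^{1/(2d)}\log n$, and leaves them degenerate if $\log(1/\lambda)\gg n^{1/(2d)}\log n$ (Theorem 2).
3. In the degenerate regime, the ratio is replaced by the constant $B$ in the asymptotic variance of weighted averages. For $B=\infty$, the averages are not $\sqrt n$-consistent (Theorem 3).

The proofs study the residual function of KMM, which is constant on the points whose weights lie strictly between the bounds. Non-negativity of the weights keeps the optimal discrepancy from being too small. This bounds the ratio between the RKHS norm and the supremum norm of the residual. A function for which this ratio is controlled cannot be constant on many random points.

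Section 2 states the problem and reviews earlier work. Section 3 analyzes the extremal condition of KMM. Section 4 derives the limit distribution of the weights, and Section 5 treats the penalty and the upper bound. Section 6 concludes. The longer proofs are in the appendices.

## 2 Reweighting by Kernel Mean Matching

### 2.1 Formulation and Notations

Let $\mathcal Z=[-1,1]^d$. Any bounded domain can be scaled into $\mathcal Z$, which only changes the kernel width. Throughout, $P$ and $Q$ are distributions on $\mathcal Z$ with bounded densities $p$ and $q=w_0p$. We observe independent samples
$$X_1,\dots,X_n\sim P,\qquad Y_1,\dots,Y_m\sim Q,$$
with empirical distributions $P_n$ and $Q_m$. Limits are taken as $n,m\to\infty$.

Let $\mathcal H$ be the RKHS of $k(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$ with a fixed $\sigma>0$. For $w\in\mathbb R^n$, put
$$P_w=\frac1n\sum_i w_i\delta_{X_i},\qquad \bar w=\frac1n\sum_iw_i,\qquad \|w\|_n^2=\frac1n\sum_iw_i^2 .$$
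The *residual function* and the *discrepancy* are
$$g_w=\int k(\cdot,x)\,d(P_w-Q_m)(x),\qquad \Delta(w)=\|g_w\|_{\mathcal H}=\sup_{\|g\|_{\mathcal H}\le1}\int g\,d(P_w-Q_m).$$
We study the solution $\widehat w$ of
$$\min_w\ \Delta(w)^2+\lambda\|w\|_n^2\qquad\text{s.t.}\quad 0\le w_i\le B,\quad |\bar w-1|\le\epsilon. \tag{1}$$
The parameters $B\in[1,\infty]$, $\epsilon\in[0,1]$ and $\lambda\ge0$ may depend on the sample sizes. KMM is the case $\lambda=0$. The solution is almost surely unique, since the Gram matrix is positive definite.

A weight is *free* if $0<\widehat w_i<B$, and $N$ is the number of free weights. The *effective sample size* is $(\sum_i\widehat w_i)^2/\sum_i\widehat w_i^2$. Inside $\|\cdot\|_n$, the function $w_0$ stands for the vector $(w_0(X_i))_i$.

We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal Z$, $|\cdot|_\infty$ for the maximum norm of a vector, and $a\wedge b$ for $\min\{a,b\}$. The polynomials of degree at most $D$ in each variable form the space $\Pi_D$. The relation $a_n\asymp_p b_n$ means that both $a_n/b_n$ and $b_n/a_n$ are $O_p(1)$. Positive constants $c,C$ may change between occurrences. They depend only on $d$, $\sigma$ and the bounds in the assumptions.

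The sharp rates use the following condition, which Theorem 1 does not need.

**Assumption 1.** The densities $p$ and $q$ are bounded away from zero on $\mathcal Z$, $n/m\to\tau\in(0,\infty)$, and $\liminf B>\sup w_0$.

### 2.2 Error Bounds for KMM

Huang et al. (2007) showed that the true ratio has discrepancy $O_p(n^{-1/2}+m^{-1/2})$. Cortes et al. (2008) used this to compare learning with $\widehat w$ and with $w_0$. Their bound divides by the square root of the smallest eigenvalue of the Gram matrix. For the Gaussian kernel, that eigenvalue decays faster than any power of $n$.

Yu and Szepesvári (2012) bounded the error of KMM-weighted averages directly. For finite $B$ they obtained the parametric rate when the regression function lies in $\mathcal H$, and slower rates otherwise. Li et al. (2020) improved the rates by combining KMM with regression. These upper bounds do not identify the limit of the weights.

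### 2.3 Penalized and Unpenalized Balancing Weights

Problem (1) also appears in covariate balancing (Kallus, 2020). With a penalty of order $\lambda=1/n$, weights of this type converge to the ratio and yield efficient estimators under regularity conditions (Hirshberg et al., 2019; Hirshberg and Wager, 2021).

For the energy distance without a penalty, Huling and Mak (2020) proved $\sqrt n$-consistency under the assumption $\max_i\widehat w_i\le Cn^{1/3}$; see also Jiang and Huling (2023). Theorems 2 and 3 show that the Gaussian-kernel analogues of both this assumption and this conclusion are false.

## 3 Extremal Condition of KMM

We first bound $N$ in terms of the optimal discrepancy, and then evaluate the discrepancy.

### 3.1 Polynomials and the Gaussian RKHS

Let $\gamma(x)=\exp(-\|x\|^2/2\sigma^2)$, so that $c\le\gamma\le1$ on $\mathcal Z$. The following facts are standard.

**Lemma 1.** Let $g\in\mathcal H$ and $D\ge4$.

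(a) $g$ extends to an entire function on $\mathbb C^d$ with $|g(z)|\le\|g\|_{\mathcal H}\exp(\|z\|^2/\sigma^2)$.

(b) Some $h\in\Pi_{D-1}$ satisfies $\|g-h\|_\infty\le(C/\sqrt D)^D\|g\|_{\mathcal H}$.

(c) Every $h\in\Pi_D$ satisfies $\|\gamma h\|_{\mathcal H}\le(CD)^{dD/2}\|h\|_\infty$.

*Proof.* The functions $\gamma(x)x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). The Cauchy–Schwarz inequality gives (a).

For $x\in\mathcal Z$, apply Cauchy's estimate to $t\mapsto g(tx)$ on $|t|=\sqrt D$. The $j$-th Taylor coefficient is at most $\|g\|_{\mathcal H}e^{dD/\sigma^2}D^{-j/2}$ in modulus. Summing over $j\ge D$ gives (b).

Expansion in Chebyshev polynomials shows that the monomial coefficients of $h\in\Pi_D$ are at most $C^D\|h\|_\infty$ in modulus. Since $\alpha!\le D^{dD}$, we obtain (c). ∎

### 3.2 Number of Free Weights

The key lemma says that a function whose two norms differ by a factor of at most $n^D$ has, up to a constant, no more zeros in the sample than a polynomial of degree $D$. It holds uniformly, so the function may depend on the data.

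**Lemma 2 (Zeros in a Random Sample).** Let $D$ be an integer with $n^{1/(2d)}\le D\le n^2$. With probability tending to one, the following holds for all $g\in\mathcal H$ and $\nu\in\mathbb R$. If $u=g-\nu$ is not identically zero and $\|g\|_{\mathcal H}\le n^D\|u\|_\infty$, then
$$\#\{i:\ |u(X_i)|\le n^{-101dD}\|u\|_\infty\}\le CD^d .$$

Appendix A contains the proof. Analyticity has been used before to study the number of support vectors (Steinwart, 2004), and zero counting bounds the support of the one-dimensional nonparametric maximum likelihood estimator (Polyanskiy and Wu, 2020). For $d\ge2$ the zero set is typically infinite. We therefore combine a sublevel-set estimate of Remez type (cf. Brudnyi, 1999) with the randomness of the sample.

**Proposition 1.** On the event of Lemma 2, if $\Delta(\widehat w)\ge3n^{-D}$ and $\lambda\le n^{-105dD}$, then $N\le CD^d$.

*Proof.* Write $w=\widehat w$, $g=g_w$ and $\Delta=\Delta(w)$. The derivative of the objective in $w_i$ is $\frac2n(g(X_i)+\lambda w_i)$. The Karush–Kuhn–Tucker conditions give a number $\nu$ such that
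$$g(X_i)+\lambda w_i=\nu\quad\text{for every free } w_i,\qquad \nu(\bar w-1)\le0 .$$
The last inequality is the sign condition on the multiplier of the constraint on $\bar w$.

Put $u=g-\nu$. Since $\bar w\le2$,
$$\Delta^2=\int g\,d(P_w-Q_m)=\int u\,d(P_w-Q_m)+\nu(\bar w-1)\le3\|u\|_\infty .$$
Hence $\|u\|_\infty\ge3n^{-2D}$, and $\|g\|_{\mathcal H}=\Delta\le3\|u\|_\infty/\Delta\le n^D\|u\|_\infty$. At a free weight,
$$|u(X_i)|=\lambda w_i\le2n\lambda\le n^{-101dD}\|u\|_\infty .$$
Lemma 2 now applies. ∎

### 3.3 Probabilistic Evaluation of the Discrepancy

A random sample has holes, and non-negative weights cannot compensate for the mass of $Q_m$ inside a hole. Appendix B turns this observation into the following bound.

**Lemma 3 (Lower Bound).** Let $D_n=(n/\log(n\wedge m))^{1/d}$. For every $\delta>0$ there is a constant $K$ such that, for large $n$ and $m$,
$$\Pr\Big(\inf_{w\ge0}\Delta(w)\ge n^{-KD_n}\Big)\ge1-\delta .$$
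Under Assumption 1, the same holds with $D_n=n^{1/(2d)}$.

The matching upper bound comes from exact moment matching, as in positively weighted kernel quadrature (Hayakawa et al., 2022). It is proved in Appendix C.

**Lemma 4 (Moment Matching).** Suppose that Assumption 1 holds. Let $0<\eta\le1$ and $4\le D\le n^{1/(2d)}$. With probability at least $1-CD^d/(\eta\sqrt n)$, there is $v\in\mathbb R^n$ with $\max_i|v_i-w_0(X_i)|\le\eta$ such that, for all $h\in\Pi_{D-1}$,
$$\int h\,dP_v=\int h\,dQ_m,\qquad \Big|\int h\,dQ_m\Big|\le C\int_{\mathcal Z}|h|\,dx .$$

The vector $v$ has $\bar v=1$. By Assumption 1, there is a constant $\eta_0>0$ such that $v$ is feasible for (1) when $\eta\le\eta_0$ and $n$ is large. Lemma 1(b) then gives $\Delta(v)\le2(C/\sqrt D)^D$. Comparing $\widehat w$ with $v$, we obtain on the event of Lemma 4
$$\Delta(\widehat w)^2+\lambda\|\widehat w\|_n^2\le(C/D)^D+\lambda(\|w_0\|_n+\eta)^2 . \tag{2}$$

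We also record what a small discrepancy does imply.

**Lemma 5.** If $\Delta(\widehat w)=o_p(1)$, then $\int h\,dP_{\widehat w}\to\int h\,dQ$ in probability for every continuous $h$. If in addition $w_0$ is bounded and $\|\widehat w\|_n=O_p(1)$, this holds for every bounded measurable $h$.

*Proof.* The claim is immediate for polynomial multiples of $\gamma$, which belong to $\mathcal H$. They are uniformly dense in the continuous functions, and $P_{\widehat w}$ has mass at most two. This proves the first part.

For the second part, approximate $h$ in $L_2(P)$ by a continuous $h'$. The resulting errors are at most $\|\widehat w\|_n\|h-h'\|_{L_2(P_n)}$ and $\|w_0\|_\infty\|h-h'\|_{L_2(P)}$. ∎

## 4 Limit Distribution of KMM Weights

We can now state the main result.

**Theorem 1 (Degeneracy of KMM).** Let $\lambda=0$. For any sequences $B\in[1,\infty]$ and $\epsilon\in[0,1]$,
$$N=O_p\Big(\frac{n}{\log(n\wedge m)}\Big).$$
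Suppose further that $B<\infty$ is fixed and $w_0\le B$. Then, for every bounded measurable $\psi$ on $\mathcal Z\times[0,B]$,
$$\frac1n\sum_i\psi(X_i,\widehat w_i)\ \to\ \int\Big\{\Big(1-\frac{w_0(x)}B\Big)\psi(x,0)+\frac{w_0(x)}B\,\psi(x,B)\Big\}\,dP(x) \tag{3}$$
in probability. In particular,
$$\|\widehat w-w_0\|_n^2\to\int w_0(B-w_0)\,dP,\qquad \frac{\#\{i:\widehat w_i=0\}}n\to1-\frac1B,$$
and the effective sample size is $(1+o_p(1))\,n/B$.

*Proof.* Fix $\delta>0$, and take $K$ and $D_n$ from the first part of Lemma 3. Apply Proposition 1 with $D=\lceil(K+1)D_n\rceil$. With probability at least $1-\delta-o(1)$ we have $N\le CD^d$, which is the first claim.

Next we show that $\Delta(\widehat w)=o_p(1)$. The vector $(w_0(X_i))_i$ lies in $[0,B]^n$ and has mean $1+o_p(1)$. Move it linearly towards $(0,\dots,0)$ or $(B,\dots,B)$ until its mean is exactly one. The new vector is feasible, and the move changes the discrepancy by $o_p(1)$. The law of large numbers in $\mathcal H$ shows that the discrepancy before the move is $o_p(1)$.

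Every weight that is not free satisfies
$$\psi(X_i,\widehat w_i)=\psi(X_i,0)+\frac{\widehat w_i}{B}\{\psi(X_i,B)-\psi(X_i,0)\}.$$
Since $N=o_p(n)$, Lemma 5 gives (3). The remaining statements follow by taking $\psi(x,w)$ to be $(w-w_0(x))^2$, $\mathbf 1[w=0]$, $w$ and $w^2$. ∎

Thus the weights are consistent if and only if $w_0\in\{0,B\}$ holds $P$-almost everywhere.

**Remark 1.** The limit (3) is that of rejection sampling, which keeps $X_i$ with probability $w_0(X_i)/B$ and gives it the weight $B$. Any weights in $[0,B]$ have effective sample size at least $n\bar w/B$. Among weights with $\bar w\to1$, KMM therefore attains the worst value that its constraints allow.

**Example 1.** Let $T_i=\alpha^\top\varphi(X_i)+\xi_i$, where $\varphi$ is a bounded feature vector and $\Sigma=\int\varphi\varphi^\top dQ$ is non-singular. Let the noise be i.i.d. and independent of the inputs, with mean zero and variance $s^2$. By (3),
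$$\frac1n\sum_i\widehat w_i\varphi(X_i)\varphi(X_i)^\top\to\Sigma,\qquad \frac1n\sum_i\widehat w_i^2\varphi(X_i)\varphi(X_i)^\top\to B\Sigma .$$
The Lindeberg theorem, applied conditionally on the inputs, shows that the KMM-weighted least-squares estimator satisfies $\sqrt n(\widehat\alpha-\alpha)\Rightarrow\mathcal N(0,Bs^2\Sigma^{-1})$. It is as accurate as least squares on $n/B$ samples from $Q$, however mild the shift is.

## 5 Effect of the Penalty and the Upper Bound

### 5.1 Threshold for Consistency

We measure the penalty by
$$\Lambda_n=\frac{\log(1/\lambda)}{n^{1/(2d)}\log n},$$
with $\Lambda_n=\infty$ for $\lambda=0$.

**Theorem 2 (Threshold).** Suppose that Assumption 1 holds. The bound $B$ may depend on $n$ and may be infinite.

(i) If $\lambda\to0$ and $\Lambda_n\to0$, then $\|\widehat w-w_0\|_n=o_p(1)$.

(ii) If $\Lambda_n\to\infty$, then
$$N=O_p(\sqrt n),\qquad \max_i\widehat w_i\ \asymp_p\ \|\widehat w\|_n^2\ \asymp_p\ B\wedge\sqrt n .$$
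The effective sample size is $\asymp_p n/B+\sqrt n$. If $B<\infty$ is fixed, then (3) holds.

Appendix D gives the proof. By (i), even a penalty far smaller than every power of $1/n$ suffices for consistency. By (ii), unpenalized weights without an upper bound are supported on a number of points of order $\sqrt n$, in every dimension.

### 5.2 Estimation of Expectations

Suppose that we also observe $T_i=f(X_i)+\xi_i$. The pairs $(X_i,\xi_i)$ are i.i.d. and independent of the $Y_j$, and
$$\mathbb E[\xi_i\mid X_i]=0,\qquad \mathbb E[\xi_i^2\mid X_i]=s^2(X_i)\ge c,\qquad \mathbb E[|\xi_i|^3\mid X_i]\le C .$$
We estimate $\mu=\int f\,dQ$ by $\widehat\mu=\frac1n\sum_i\widehat w_iT_i$.

**Theorem 3 (Limit Distribution of Weighted Averages).** Suppose that Assumption 1 holds and that $f$ belongs to the Hölder class $C^\beta(\mathcal Z)$ with $\beta>d$.

(a) If $\Lambda_n\to0$ and $\log(1/\lambda)\ge n^a$ for some $a>1/(2\beta)$, then
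$$\sqrt n(\widehat\mu-\mu)\Rightarrow\mathcal N\Big(0,\ \int w_0s^2\,dQ+\tau\operatorname{Var}_Qf\Big).$$

(b) If $\Lambda_n\to\infty$ and $B<\infty$ is fixed, then
$$\sqrt n(\widehat\mu-\mu)\Rightarrow\mathcal N\Big(0,\ B\int s^2\,dQ+\tau\operatorname{Var}_Qf\Big).$$

(c) If $\Lambda_n\to\infty$, and either $B\to\infty$ or $B=\infty$, then $(\widehat\mu-\mu)/\sqrt{V_n}\Rightarrow\mathcal N(0,1)$, where
$$V_n=\frac1{n^2}\sum_i\widehat w_i^2s^2(X_i)\ \asymp_p\ \frac{B\wedge\sqrt n}{n}.$$

The proof is in Appendix E. The variance in (a) is the usual semiparametric efficiency bound. Part (b) covers the original KMM. Part (c) gives the exact rate $n^{-1/4}$ for $B=\infty$, even when $f$ is constant.

## 6 Conclusions

With the Gaussian kernel, KMM asymptotically selects a subsample of size $n/B$ and gives it equal weights. The reweighted distribution converges to the target, while the weights do not converge to the density ratio. The bound $B$ thus determines the asymptotic variance, and a very small ridge penalty removes this dependence.

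Our results concern the exact minimizer, a fixed kernel width, and bounded support. The exponent $1/(2d)$ comes from the corners of the cube. The thresholds for other domains and the behavior for $\Lambda_n$ of constant order remain to be determined.

## Appendix A: Proof of Lemma 2

All inequalities below are for large $n$, uniformly in $D$, $g$ and $\nu$. Normalize $u$ so that $\|u\|_\infty=|u(x_0)|=1$ for some $x_0\in\mathcal Z$. Then $|\nu|\le1+n^D$, and Lemma 1(a) gives $|u(z)|\le3n^D\exp(\|z\|^2/\sigma^2)$.

**Step 1: sublevel sets are small.** For a unit vector $\omega\in\mathbb R^d$, let $U(t)=u(x_0+t\omega)$, $t\in\mathbb C$. Put $R=D^{1/4}$ and $M=2D\log n$. We have $|U(0)|=1$, and $\log|U|\le M$ on $|t|\le R^2$.

Let $t_1,\dots,t_J$ be the zeros of $U$ in $|t|\le R$, counted with multiplicity. Jensen's formula on $|t|=R^2$ gives $J\log R\le M$. Since $\log R\ge(\log n)/(8d)$, we get $J\le16dD$.

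Write $U(t)=U_0(t)\prod_j(1-t/t_j)$. On $|t|=R^2$, each factor of the product has modulus at least $R-1\ge1$. By the maximum principle, $\log|U_0|\le M$ on $|t|\le R^2$. Hence $M-\log|U_0|$ is non-negative and harmonic on $|t|<R$, with value $M$ at the origin. Harnack's inequality yields $|U_0(t)|\ge e^{-2M}$ for $|t|\le R/2$, and in particular for $0\le t\le2\sqrt d$.

If such a $t$ is at distance at least $n^{-5}$ from every $t_j$, then
$$|U(t)|\ge e^{-2M}(n^{-5}/R)^J\ge n^{-4D-6J}\ge n^{-100dD}.$$
The other $t\in[0,2\sqrt d]$ form a set of length at most $2Jn^{-5}\le32dn^{-3}$. Integrating in polar coordinates around $x_0$, and using the boundedness of $p$, we obtain
$$P\big(|u|<n^{-100dD}\big)\le n^{-2}. \tag{4}$$

**Step 2: reduction to polynomials.** Let $\eta=n^{-101dD}$ and $D_1=600d^2D$. Since $C/\sqrt{D_1}\le n^{-1/(5d)}$, Lemma 1(b) gives $h\in\Pi_{D_1}$ with $\|u-h\|_\infty<\eta$. We may take its coefficients to be rational. Then
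$$\{|u|\le\eta\}\subset\{|h|\le2\eta\}\subset\{|u|\le3\eta\}.$$
Let $\mathcal A$ be the class of sets $\{|h|\le2\eta\}$, with such polynomials $h$, that have $P$-measure at most $n^{-2}$. Put $V=\dim\Pi_{D_1}\le CD^d$. By (4), it suffices to show that the event
$$\mathcal E=\{\text{some }A\in\mathcal A\text{ contains at least }6V\text{ of }X_1,\dots,X_n\}$$
has vanishing probability.

**Step 3: counting.** We use a large ghost sample, as in Devroye (1982). Extend the sample to i.i.d. points $X_1,\dots,X_{n^2}$. On $\mathcal E$, choose a witness $A$ from the first $n$ points. It contains none of the additional points with conditional probability at least $(1-n^{-2})^{n^2-n}\ge e^{-1}$.

Each member of $\mathcal A$ is the intersection of two sets of the form $\{h'\ge0\}$ with $h'\in\Pi_{D_1}$. These sets form a class of VC dimension at most $V$. By Sauer's lemma, $\mathcal A$ cuts out at most $(n^2+1)^{2V}\le n^{5V}$ subsets of the extended sample.

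Under a uniformly random ordering of the extended sample, a given subset of size at least $6V$ falls within the first $n$ positions with probability at most $n^{-6V}$. Exchangeability gives $\Pr(\mathcal E)\le e\,n^{-V}\to0$. ∎

## Appendix B: Proof of Lemma 3

We use a polynomial that is positive only inside a hole of the sample. This device goes back to covering bounds for spherical designs (Yudin, 1995).

Let $\theta(x)=(\arccos x_1,\dots,\arccos x_d)\in[0,\pi]^d$. The densities of $\theta(X_i)$ and of $y_j=\theta(Y_j)$ are at most $C\prod_l\sin\theta_l$.

**The test function.** For an integer $4\le D\le n^2$, define
$$\phi(t)=\prod_{l=1}^d\Big(\frac{\sin(Dt_l/2)}{D\sin(t_l/2)}\Big)^6,\qquad \rho(t)=\pi^2D^2\sum_{l=1}^d\sin^2\frac{t_l}2,\qquad W(t)=\prod_{l=1}^d(1+D|t_l|)^{-4}. \tag{5}$$
On $[-\pi,\pi]^d$ we have $\rho(t)\ge D^2\|t\|^2$ and $(1+\rho)\phi\le CW$. Also $\phi(t)\ge c$ when $|t|_\infty\le1/D$.

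For $y\in[0,\pi]^d$ and a constant $R\ge1$, put
$$F_y(\theta)=\sum_{\kappa\in\{-1,1\}^d}\big(R^2-\rho(\kappa\theta-y)\big)\,\phi(\kappa\theta-y),$$
where $\kappa\theta$ is the coordinatewise product. This is a trigonometric polynomial of degree at most $3D$ in each variable, and it is even in each variable. Hence $h_y(x)=F_y(\theta(x))$ belongs to $\Pi_{3D}$. Since $\|h_y\|_\infty\le CR^2$, Lemma 1(c) gives $\|\gamma h_y\|_{\mathcal H}\le n^{4dD}$ for large $n$.

For $\theta_l,y_l\in[0,\pi]$, the distance on the circle between $\pm\theta_l$ and $y_l$ is at least $|\theta_l-y_l|$. With $\theta=\theta(x)$, it follows that $h_y(x)\le0$ whenever $|\theta-y|_\infty\ge R/D$. It also follows that
$$\gamma(x)h_y(x)\ge c_1R^2\,\mathbf 1[\,|\theta-y|_\infty\le1/D\,]-C_1W(\theta-y), \tag{6}$$
where $c_1$ and $C_1$ do not depend on $R$ or $D$.

Define
$$a_j=\frac1m\#\{j':|y_{j'}-y_j|_\infty\le1/D\}\ge\frac1m,\qquad b_j=\frac1m\sum_{j'\ne j}W(y_{j'}-y_j).$$
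Call $j$ *$L$-good* if $a_j\ge n^{-2}$ and $b_j\le La_j$. Given $L$, choose $R$ with $c_1R^2\ge C_1(1+L)+1$. The *box* of $j$ is $\{\theta:|\theta-y_j|_\infty<R/D\}$.

Suppose that $j$ is $L$-good and its box contains no $\theta(X_i)$. By (6), $\int\gamma h_{y_j}dQ_m\ge a_j$, whereas $\int\gamma h_{y_j}dP_w\le0$ for all $w\ge0$. Therefore
$$\inf_{w\ge0}\Delta(w)\ge n^{-2}n^{-4dD}\ge n^{-6dD}.$$
It remains to find such a $j$ with $D=O(D_n)$.

**General case.** Put $\ell=n\wedge m$ and consider $D$ with $D^d=O(n)$. Partition $[0,\pi]^d$ into at most $(4D)^d$ cells of side at most $1/D$. The cells of empirical mass below $(4D)^{-d}/4$ contain at most $m/4$ of the $y_j$. So at least $3m/4$ indices have $a_j\ge(4D)^{-d}/4\ge n^{-2}$.

Moreover, $\mathbb Eb_j\le CD^{-d}$. By Markov's inequality, with probability at least $1-\delta/2$, at least $3m/4$ indices have $b_j\le8CD^{-d}/\delta$. Then at least $m/2$ indices are $L$-good, for an $L=L(\delta)$ that does not depend on $D$.

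Fix the corresponding $R$ and take $D=\lceil MRD_n\rceil$. Choose the constant $M$ so large that every box has $P$-mass at most $(\log\ell)/(8n)$. By the uniform central limit theorem for rectangles, all cubes of half-side $2R/D$ have $Q_m$-mass at most $C(\log\ell)/n+O_p(m^{-1/2})$. With probability tending to one, a greedy selection therefore finds at least $\ell^{1/3}$ good indices with disjoint boxes.

Condition on the $Y_j$. Each selected box is empty with probability at least $(1-(\log\ell)/(8n))^n\ge\ell^{-1/4}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability that all these boxes are occupied is at most the product of the individual probabilities. This product is at most $(1-\ell^{-1/4})^{\ell^{1/3}}\to0$.

**Under Assumption 1.** Put $\zeta=n^{-1/(2d)}$. For a constant $M\ge1$, the probability that $y_j$ lies in the corner $[0,M\zeta]^d$ is between $cM^{2d}/n$ and $CM^{2d}/n$. Choose $M$ so that the corner contains some $y_j$ with probability at least $1-\delta/3$.

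If $D\ge1/\zeta$ and $y_j$ is in the corner, then
$$\mathbb E[b_j\mid Y_j]\le C\Big(\int_{\mathbb R}\frac{M\zeta+|t|}{(1+D|t|)^4}\,dt\Big)^d\le C\Big(\frac{M\zeta}D\Big)^d\le\frac{CM^d}n .$$
The sum of $b_j$ over the corner thus has expectation at most $CM^{3d}/n$. Recall that $a_j\ge1/m$. With probability at least $1-\delta/3$, all indices in the corner are $L$-good, again for an $L=L(\delta)$ independent of $D$.

Fix the corresponding $R$ and take $D=\lceil M'R/\zeta\rceil$ with $M'\ge1$. The box of the first index in the corner has $P$-mass at most
$$C(R/D)^d\big((M+1)\zeta\big)^d\le C(M/M')^d/n .$$
For large $M'$, this box is empty with probability at least $1-\delta/3$. ∎

## Appendix C: Proof of Lemma 4

We derive the weights from an $L_1$ sampling inequality by duality, following Mhaskar et al. (2001). Let $\mathcal F=\{h\in\Pi_{D-1}:\int_{\mathcal Z}|h|\,dx\le1\}$, and let $r_i$ be independent random signs. We first show that
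$$\mathbb E\sup_{h\in\mathcal F}\Big|\frac1n\sum_ir_ih(X_i)\Big|\le\frac{CD^d}{\sqrt n}. \tag{7}$$

For $d=1$, the function $h(\cos t)\sin t$ is a sine polynomial of degree at most $D$. Hence
$$h(\cos t')=\int_0^\pi h(\cos t)\sin t\;G(t,t')\,dt,\qquad G(t,t')=\frac2\pi\,\frac{\sum_{j=1}^D\sin jt\,\sin jt'}{\sin t'} .$$
Applying this in each coordinate, we bound the supremum in (7) by $\sup_t|S(t)|$, where
$$S(t)=\frac1n\sum_ir_i\prod_{l=1}^dG\big(t_l,\theta_l(X_i)\big),\qquad t\in[0,\pi]^d,$$
and $\theta$ is as in Appendix B.

The Dirichlet kernel bound shows that the sum in the numerator of $G$ is at most $CD/(1+D|t-t'|)$ in modulus. Summation by parts bounds its derivative in $t'$ by $CD^2/(1+D|t-t'|)$. The sum vanishes at $t'=0$ and $t'=\pi$. Using the mean value theorem when $\sin t'\le1/D$, we get
$$|G(t,t')|\le\frac{CD\,A(t')}{1+D|t-t'|},\qquad A(t')=D\wedge\frac1{\sin t'} .$$
Note that $A(t')\sin t'\le1$, $\int_0^\pi A^2\le CD$ and $\int_0^\pi A^3\le CD^2$. Young's convolution inequality then gives
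$$\int_0^\pi\Big(\int_0^\pi G^2\sin t'\,dt'\Big)^2dt\le CD^3,\qquad \int_0^\pi\!\!\int_0^\pi G^4\sin t'\,dt'\,dt\le CD^5 .$$
Expanding the fourth moment of $S$, we obtain
$$\mathbb E\int S^4\,dt\le C\Big(\frac{D^{3d}}{n^2}+\frac{D^{5d}}{n^3}\Big)\le\frac{CD^{3d}}{n^2}.$$
The function $S^2$ is a trigonometric polynomial that is even and of degree at most $2D$ in each variable. By Cauchy–Schwarz and Parseval, $\sup S^4\le CD^d\int S^4\,dt$. This proves (7). The same bound holds for the $Y_j$, because $m$ is of order $n$.

Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) now bound the expected supremum over $\mathcal F$ of each of
$$\Big|\int h\,d(Q_m-Q)\Big|,\qquad\Big|\int hw_0\,d(P_n-P)\Big|,\qquad\Big|\int|h|\,d(P_n-P)\Big|$$
by $CD^d/\sqrt n$. By Markov's inequality, all three suprema are at most $\eta\inf p/4$ with the stated probability. The first of these bounds gives the last claim of the lemma. Together, the three give
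$$\Big|\int h\,dQ_m-\int hw_0\,dP_n\Big|\le\frac{\eta\inf p}2\int_{\mathcal Z}|h|\,dx\le\eta\int|h|\,dP_n\qquad(h\in\Pi_{D-1}).$$
By the Hahn–Banach theorem in $L_1(P_n)$, the linear functional on the left equals $\frac1n\sum_ie_ih(X_i)$ for some numbers with $|e_i|\le\eta$. Take $v_i=w_0(X_i)+e_i$. ∎

## Appendix D: Proof of Theorem 2

**Part (i).** Let $D=\lceil n^{1/(4d)}+\sqrt{\Lambda_n}\,n^{1/(2d)}\rceil$. Then $D^d=o(\sqrt n)$, so the event of Lemma 4 has probability tending to one for some sequence $\eta\to0$. For large $n$,
$$D\log(D/C)\ge\frac{D\log n}{5d},\qquad \log(1/\lambda)\le\sqrt{\Lambda_n}\,D\log n,$$
and hence $(C/D)^D=o(\lambda)$. Inequality (2) yields $\Delta(\widehat w)=o_p(1)$ and $\|\widehat w\|_n^2\le\int w_0^2\,dP+o_p(1)$.

Lemma 5 gives $\frac1n\sum_i\widehat w_iw_0(X_i)\to\int w_0\,dQ=\int w_0^2\,dP$. Expanding $\|\widehat w-w_0\|_n^2$ proves the claim.

**Part (ii), free weights.** Fix $\delta>0$ and take $K$ from the second part of Lemma 3. Let $D=\lceil(K+1)n^{1/(2d)}\rceil$. Since $\Lambda_n\to\infty$, eventually $\lambda\le n^{-105dD}$. Proposition 1 gives $N\le CD^d$ with probability at least $1-\delta-o(1)$. Thus $N=O_p(\sqrt n)$.

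**Part (ii), largest weight.** Now let $D=\lfloor c_\delta n^{1/(2d)}\rfloor$. Choose $c_\delta\in(0,1]$ so small that the event of Lemma 4 with $\eta=\eta_0$ has probability at least $1-\delta$. On this event, (2) gives, for large $n$,
$$\Delta(\widehat w)\le2n^{-D/(6d)} .$$
In particular, $\Delta(\widehat w)=o_p(1)$.

Put $D'=\lfloor D/(12d)\rfloor$, and define $\phi$ by (5) with $D'$ in place of $D$. For each $i$, let
$$h_i(x)=\sum_{\kappa\in\{-1,1\}^d}\phi\big(\kappa\theta(x)-\theta(X_i)\big).$$
Then $h_i\in\Pi_{3D'}\subset\Pi_{D-1}$, $0\le h_i\le2^d$, $h_i(X_i)\ge1$ and $\int h_i\,dx\le CD'^{-d}$. Lemma 1(c) gives $\|\gamma h_i\|_{\mathcal H}\le n^{D'}$ for large $n$. By the last claim of Lemma 4, simultaneously for all $i$,
$$\frac{c\,\widehat w_i}n\le\int\gamma h_i\,dP_{\widehat w}\le\int h_i\,dQ_m+n^{D'}\Delta(\widehat w)\le CD'^{-d}+\frac1n .$$
Hence $\max_i\widehat w_i=O_p(B\wedge\sqrt n)$.

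**Part (ii), conclusion.** By Lemma 5, $\frac1n\sum_i\widehat w_i\to1$ in probability. At most $2n/B+N$ weights are non-zero. The Cauchy–Schwarz inequality and the constraint on the mean give
$$\frac{(1+o_p(1))\,n}{2n/B+N}\le\|\widehat w\|_n^2\le2\max_i\widehat w_i .$$
This proves all the stated orders. For fixed $B$, the limit (3) follows from $N=o_p(n)$ and $\Delta(\widehat w)=o_p(1)$, as in Theorem 1. ∎

## Appendix E: Proof of Theorem 3

Decompose
$$\widehat\mu-\mu=\frac1n\sum_i\widehat w_i\xi_i+\int f\,d(Q_m-Q)+\int f\,d(P_{\widehat w}-Q_m). \tag{8}$$

**The third term.** In cases (b) and (c), the inequality $\log(1/\lambda)\ge n^a$ holds eventually with $a=1/(2d)$. In all cases we can therefore choose
$$\frac1{2\beta}<a_1<a_2<a\wedge\frac1{2d}.$$
By (2) with $D=\lceil n^{a_2}\rceil$, we have $\Delta(\widehat w)\le\exp(-n^{a_2})$ with probability tending to one.

Let $D'=\lceil n^{a_1}\rceil$. Since $f/\gamma\in C^\beta(\mathcal Z)$, Jackson's theorem gives $h\in\Pi_{D'}$ with $\|f-\gamma h\|_\infty\le CD'^{-\beta}$. By Lemma 1(c),
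$$\Big|\int f\,d(P_{\widehat w}-Q_m)\Big|\le CD'^{-\beta}+C(CD')^{dD'/2}\Delta(\widehat w)=o_p(n^{-1/2}).$$

**The first term.** Condition on all the $X_i$ and $Y_j$. The first term of (8) is then a sum of independent centered variables with variance $V_n=n^{-2}\sum_i\widehat w_i^2s^2(X_i)$. Its Lyapunov ratio is at most
$$\frac{C\max_i\widehat w_i}{\sqrt n\,\|\widehat w\|_n}.$$
In cases (b) and (c), this is $o_p(1)$ by Theorem 2(ii). In case (a), it is $o_p(1)$ by Theorem 2(i), because $\max_i\widehat w_i\le C+\sqrt n\|\widehat w-w_0\|_n$.

So the first term, divided by $\sqrt{V_n}$, converges conditionally to $\mathcal N(0,1)$. It is consequently asymptotically independent of the second term, which depends only on the $Y_j$.

**Conclusion.** The second term of (8), multiplied by $\sqrt n$, converges to $\mathcal N(0,\tau\operatorname{Var}_Qf)$. In case (a), Theorem 2(i) gives $nV_n\to\int w_0s^2\,dQ$. In case (b), the limit (3) gives $nV_n\to B\int s^2\,dQ$. In case (c), Theorem 2(ii) gives $nV_n\asymp_pB\wedge\sqrt n\to\infty$, so the first term dominates. ∎
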